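# Online Selection with Convex Costs under Limited Cost Lookahead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal policies for online selection with convex costs (OSCC) are computed from the entire cost curve. We ask how much of that curve is needed. Item values lie in a known range, and an algorithm about to accept its $j$-th item sees only the first $\lceil bj\rceil$ marginal costs. It is also told a bound $\alpha$ on the competitive ratio achievable with the whole curve. For $b>1$ and $\alpha>e$, we show that the optimal randomized ratio is exactly $\alpha b/(b-1)$. The number $e$ is a threshold: if only the next marginal cost is visible, a finite ratio is achievable for $\alpha<e$ and impossible for $\alpha>e$. For deterministic algorithms the factor becomes an exponent, and the worst-case ratio over value ranges is $\alpha^{b/(b-1)-o(1)}$ as $\alpha\to\infty$. A randomized algorithm that is not told $\alpha$ loses only a further absolute constant.

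## 1. INTRODUCTION

In OSCC, introduced by Tan, Yu and Boutaba [1], items of values $v_1,\dots,v_T$ arrive one by one, and each is accepted or rejected on arrival. The $j$-th acceptance costs $c_j$, where $c_1\le c_2\le\cdots$. The objective is the social surplus, namely the accepted value minus the total cost.

The optimal thresholds of [1] solve a system of equations in all the marginal costs, so an early decision can depend on the cost of the last unit. In practice, a provider may know the cost of raising its load by ten percent, but not a thousandfold. This suggests a question: *how far ahead of its own production must an algorithm know its costs, and what does a shorter view lose?* We answer it for arbitrary convex costs, with no additive loss.

The closest earlier work is as follows.

- *Known costs* [1, 2, 3]. The optimal deterministic ratio is given in [1, 2]. Randomized lower bounds appear in [2, 3], and [3] gives a randomized pricing rule that is optimal for two units and asymptotically optimal for many. These results use the whole curve.
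- *Local pricing rules* [4, 5]. Blum et al. [4] price the $j$-th unit at $c_{2j}$, which uses lookahead 2 in our terms. This works for polynomial and logarithmic costs, up to an additive loss, but fails for general curves. Huang and Kim [5] find optimal markups for power costs.
- *Unknown costs* [6]. Sang, Sun and Tan design fractional algorithms that are competitive for a whole family of smooth costs of bounded elasticity. We instead allow every convex cost and limit how much of it is visible.
- *Unknown supply* [7, 8]. Hidden capacities have been studied for auctions and knapsacks whose bidders or items are present from the start. In OSCC with zero costs, a hidden capacity is harmless to randomized algorithms, since one random price is optimal for every capacity [9].

To our knowledge, the dependence of the optimal ratio on the visible part of the curve has not been determined before.

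**(Assumptions)** We make the following two assumptions.

**Assumption 1 (Values).** *All values lie in a known interval $[v_{\min},v_{\max}]$, where $0<v_{\min}<v_{\max}$.*

**Assumption 2 (Costs).** *The curve $c$ satisfies $0\le c_1\le\dots\le c_k\le v_{\max}$ and $c_1<v_{\min}$, and $c_j=\infty$ for $j>k$. The capacity $k$ is finite but not known in advance.*

Units that cost more than $v_{\max}$ are useless, so we treat them as absent.

**(Competitive Ratio)** The competitive ratio (CR) of an algorithm on $c$ is the supremum of $\mathsf{OPT}/\mathbb E[\mathsf{ALG}]$ over arrival sequences. The curve and the sequence are fixed before any random choice. Let $\alpha_R(c)$ and $\alpha_D(c)$ be the optimal randomized and deterministic CRs when $c$ is known. Thus $\alpha_D$ is the ratio $\alpha^*$ of [1].

An algorithm has *lookahead* $b\ge1$ if, having accepted $j-1$ items, it sees only $c_1,\dots,c_{\lceil bj\rceil}$. Let $R(\alpha,b)$ be the best CR that one such randomized algorithm can guarantee on all curves with $\alpha_R(c)\le\alpha$. Define $D(\alpha,b)$ likewise for deterministic algorithms and curves with $\alpha_D(c)\le\alpha$. These algorithms may depend on $\alpha$, $b$ and the value range.

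**(Notations)** For $b>1$, put
$$r\triangleq\frac b{b-1},\qquad\text{so that}\qquad \frac1b+\frac1r=1 .$$
Let $f(z)=\int_0^z c_{\lceil \zeta\rceil}\,d\zeta$ on $[0,k]$, and define
$$S(v)\triangleq|\{j:c_j\le v\}|,\qquad f^*(v)\triangleq\sum_j(v-c_j)^+=\max_{z\in[0,k]}\big(vz-f(z)\big).$$
The maximum is attained at $z=S(v)$, and $S$ is the right derivative of $f^*$.

## 2. MAIN RESULTS

### 2.1 Threshold Policy: $\mathsf{TP}_y$

We describe a threshold policy by how many units it is willing to have sold at each price.

**Definition 1 (Schedule).** *A schedule is a non-decreasing function $y$ on $[v_{\min},v_{\max}]$ with $0\le y\le S$. Its surplus is*
$$W_y(v)\triangleq v\,y(v)-f(y(v))-\int_{v_{\min}}^v y(p)\,dp. \tag{1}$$
*It is $\beta$-feasible if $W_y\ge f^*/\beta$ everywhere, and $b$-eager if $y\ge\lfloor S/b\rfloor$ everywhere.*

**Algorithm 1: Threshold Policy ($\mathsf{TP}_y$)**

```
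Input: a schedule y.
Initialization: j = 1; draw U uniformly from [0,1).
while a new item t arrives do
    if y(v_t) >= j - U then
        accept item t; j = j + 1
    else
        reject item t
    end if
end while
```

If $y$ is integer-valued, the policy does not depend on $U$. Eagerness makes limited lookahead possible: by selling a $1/b$ share of all units that cost at most $v$, the policy gets to see the rest of them.

### 2.2 The Price of Limited Lookahead

**Theorem 1.** *For every value range, $b>1$ and $\alpha\ge1$, we have $R(\alpha,b)\le r\alpha$. If $\alpha>e$, then*
$$R(\alpha,b)=\frac b{b-1}\,\alpha .$$

The upper bound gives away a $1/b$ share of the supply at cost. The main work is to show that no algorithm can avoid this waste. The restriction on $\alpha$ in the lower bound is necessary, as the next theorem shows.

**Theorem 2.** *If $\alpha>e$, then $R(\alpha,1)=\infty$ for every value range. In contrast, consider the deterministic policy whose $j$-th threshold is $v_{\min}$ if $c_j\le v_{\min}$, and $(c_j+v_{\max})/2$ otherwise. For each $\alpha<e$, its CR on all curves with $\alpha_R(c)\le\alpha$ is bounded by a constant depending only on $\alpha$.*

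For deterministic algorithms, the same number $r$ appears as an exponent.

**Theorem 3.** *Let $b>1$. For every value range and $\alpha\ge1$, we have $D(\alpha,b)\le8(1+\alpha)^r$. There is $\kappa_b>0$ such that, for every sufficiently large $\alpha$, some value range has*
$$D(\alpha,b)\ge\kappa_b\,\frac{\alpha^r}{(\ln\alpha)^{r-1}} .$$

Finally, a randomized algorithm needs to know $\alpha$ only to get the constant right.

**Theorem 4.** *For every $b>1$, there is a randomized policy with lookahead $b$, depending only on $b$ and the value range, whose CR on every curve $c$ is at most $280\,r\,\alpha_R(c)$.*

**(Example: Twice the Index)** Take $b=2$, the information used by the rule of [4]. For $\alpha>e$, the best randomized guarantee is exactly $2\alpha$. The best deterministic guarantee, in the worst case over value ranges, is $\alpha^{2-o(1)}$. With a ten percent lookahead, these become $11\alpha$ and $\alpha^{11-o(1)}$.

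## 3. PERFORMANCE ANALYSIS

### 3.1 Schedules

For a schedule $y$, let $\lambda(z)=\inf\{v:y(v)\ge z\}$. Since $y\le S$, we have $\lambda(z)\ge c_{\lceil z\rceil}$. By Fubini's theorem,
$$W_y(v)=\int_0^{y(v)}\big(\lambda(z)-c_{\lceil z\rceil}\big)\,dz. \tag{2}$$
Schedules can also be built from prices. Give each $z\in(0,k]$ a possibly random or infinite price $P(z)\ge\max\{v_{\min},c_{\lceil z\rceil}\}$. Then $y(v)=\int_0^k\Pr(P(z)\le v)\,dz$ is a schedule. The first $y(v)$ units are the cheapest, so
$$W_y(v)\ge\int_0^k\mathbb E\big[(P(z)-c_{\lceil z\rceil})\mathbf 1_{P(z)\le v}\big]\,dz. \tag{3}$$
To price unit $j$ means to price all $z\in(j-1,j]$.

The first two lemmas use known ideas. Lemma 1 combines the threshold argument of [4, 2] with systematic sampling [10], and Lemma 2 follows the lower-bound method of [3].

**Lemma 1.** *If $y$ is $\beta$-feasible, then $\mathsf{TP}_y$ is $\beta$-competitive.*

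*Proof.* Let $Y_0=0$, $x_t=\min\{1,(y(v_t)-Y_{t-1})^+\}$ and $Y_t=Y_{t-1}+x_t$. By induction, the policy has accepted $\lfloor Y_t+U\rfloor$ items after step $t$. With $Y=Y_T$, this gives $\mathbb E[\mathsf{ALG}]=\sum_tv_tx_t-f(Y)$.

If $Y<y(v_{\min})$, then every item is accepted and $T\le S(v_{\min})$, which is optimal. Otherwise let $u=\sup\{v:y(v)\le Y\}$. Items with $v_t>u$ have $x_t=1$, and $\lambda(z)\le\min\{v_t,u\}$ for $z\in(Y_{t-1},Y_t]$. Hence
$$\mathbb E[\mathsf{ALG}]\ge\int_0^Y\big(\lambda(z)-c_{\lceil z\rceil}\big)dz+\sum_t(v_t-u)^+ .$$
By (2), the integral is at least $f^*(v)/\beta$ whenever $y(v)\le Y$. By continuity it is at least $f^*(u)/\beta$. Finally, $\mathsf{OPT}\le f^*(u)+\sum_t(v_t-u)^+$. ∎

**Lemma 2.** *If $\alpha_R(c)\le\alpha$, an $\alpha$-feasible schedule exists. If $\alpha_D(c)\le\alpha$, an integer-valued one exists.*

*Proof.* Fix $\alpha'>\alpha$ and an algorithm with CR below $\alpha'$. Take a grid of mesh $\eta$ starting at $v_{\min}$, and present $k$ copies of each grid point in increasing order. Let $X(v)$ be the expected number of accepted items of value at most $v$.

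Stop the sequence after the last grid point not exceeding $v$. By Jensen's inequality the expected surplus is at most $W_X(v)$, defined by (1), whereas $\mathsf{OPT}\ge f^*(v)-k\eta$. So $W_X\ge f^*/\alpha'$ for small $\eta$. Replacing $X$ by $\min\{X,S\}$ does not decrease (1), and gives an $\alpha'$-feasible schedule.

As $\alpha'\downarrow\alpha$, Helly's theorem gives a pointwise convergent subsequence. Its limit is $\alpha$-feasible by dominated convergence. For deterministic algorithms, every step preserves integrality. ∎

**Lemma 3.** *For each $\beta$ and $b$, there is a policy with lookahead $b$ that is $\beta$-competitive on every curve having a $b$-eager, $\beta$-feasible schedule. There is a deterministic such policy for the curves having an integer-valued one.*

*Proof.* Let $x(v)$ be the infimum of $y(v)$ over all $b$-eager, $\beta$-feasible schedules on the subinterval $[v_{\min},v]$. In the deterministic case, use only integer-valued schedules. The number $x(v)$ depends only on the costs that are at most $v$.

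Restricting schedules to shorter intervals shows that $x$ is non-decreasing, and that each $y$ in the infimum satisfies $y\ge x$ on $[v_{\min},v]$. Therefore
$$v\,y(v)-f(y(v))\ge \frac{f^*(v)}\beta+\int_{v_{\min}}^vx(p)\,dp .$$
Letting $y(v)\to x(v)$ shows that $x$ is $\beta$-feasible. It is also $b$-eager, and integer-valued in the deterministic case.

It remains to run $\mathsf{TP}_x$ with lookahead $b$. Suppose $j-1$ items have been accepted and value $v$ arrives. If $v\ge c_{\lceil bj\rceil}$, then $x(v)\ge\lfloor S(v)/b\rfloor\ge j$, and we accept. Otherwise every cost at most $v$ is visible, so $x(v)$ is determined. Lemma 1 completes the proof. ∎

### 3.2 Proof of Theorem 1

**(Upper Bound)** Let $x$ be an $\alpha$-feasible schedule, and set $y=S/b+x/r$. This is a $b$-eager schedule. The expression (1) is concave in $y$, and $W_S\equiv f^*(v_{\min})>0$. Hence
$$W_y\ge W_S/b+W_x/r\ge f^*/(r\alpha).$$
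Lemma 3 gives $R(\alpha,b)\le r\alpha$.

**(Hard Curves)** Now let $\alpha>e$, and scale so that $v_{\min}=1$. We build a curve from flat blocks of random length. A longer block is followed by a smaller rise in cost, so an algorithm cannot tell which margins matter until it sees where the block ends.

Fix $K>1$ with $a\triangleq1+\ln K<\alpha$, and put $h=1-1/K$. Let $n$, $L$ and $B\ge2K$ be large integers. Draw $\ell_1,\dots,\ell_n$ independently and uniformly from $\{1,\dots,L\}$. Starting from $N_0=1$ and $\gamma_1=1$, define
$$N_i=N_{i-1}B^{\ell_i},\qquad w_i=\frac{(K-1)K^{i-1}}{N_i},\qquad\gamma_{i+1}=\gamma_i+w_i .$$
Set $c_1=0$. *Block $i$* consists of the units $N_{i-1}<j\le N_i$, each of cost $\gamma_i$. Then $S=N_i$ on $[\gamma_i,\gamma_{i+1})$, and $f^*(\gamma_i)=K^{i-1}$.

Write $\gamma=\gamma_{n+1}$. Since $w_{i+1}\le(K/B)w_i$,
$$\gamma-\gamma_i\le\frac{w_i}{1-K/B}\le2w_i. \tag{4}$$
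In particular, $\gamma<\min\{2,v_{\max}\}$ for large $B$.

Since $\alpha>e$, we can choose $d\geq1$ with $e_d\triangleq(1+1/d)^{d+1}<\alpha$. We end the curve with a *tail* $c_{N_n+m}=\gamma+(m/A)^{1/d}$, for all $m\ge1$ for which this is at most $v_{\max}$. The constant $A$ is chosen below.

**(Each Curve Has $\alpha_R\le\alpha$)** We assign prices as follows.

- Unit 1 has price 1.
- A unit of block $i$ has price $\gamma_i+\delta$, where $\delta$ has density $1/(a\delta)$ on $[w_i/K,w_i)$ and an atom of mass $1/a$ at $w_i$.
- The $m$-th tail unit has price $\gamma+(1+1/d)(m/A)^{1/d}$, a markup of the kind used in [5].

Let $G(v)$ be the right side of (3). Put $\sigma=(1-1/B)/a$, so that $\sigma\ge1/\alpha$ for large $B$. We show by induction that
$$G(\gamma_i)\ge\sigma(1+h)K^{i-1}\qquad(1\le i\le n+1). \tag{5}$$
For $i=1$, this holds because $G(1)=1$ and $a\ge1+h$. Block $i$ has at least $(1-1/B)N_i$ units. For $0\le\delta<w_i$, its contribution to $G(\gamma_i+\delta)$ is therefore at least
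$$\sigma N_i(\delta-w_i/K)=\sigma(N_i\delta-hK^{i-1}).$$
Adding (5) gives $G(\gamma_i+\delta)\ge\sigma(K^{i-1}+N_i\delta)=\sigma f^*(\gamma_i+\delta)$. At $\delta=w_i$, the atom adds at least $\sigma N_iw_i=\sigma hK^i$, which proves (5) for $i+1$. In particular, $G\ge f^*/\alpha$ on $[1,\gamma]$.

Now let $v=\gamma+w$ and $H=Aw^{d+1}/(d+1)$. Comparing sums with integrals, the tail contributes at most $H$ to $f^*(v)$. It contributes to $G(v)$ the amount
$$\frac1d\sum_{m\le A(wd/(d+1))^d}(m/A)^{1/d}\ \ge\ \frac H{e_d}-w .$$
Using (5) with $i=n+1$,
$$\alpha G(v)-f^*(v)\ge hK^n+(\alpha/e_d-1)H-(N_n+\alpha)w .$$
For large $A$, this is non-negative for all $w\ge0$ and all of the finitely many curves. Lemma 1 gives $\alpha_R(c)\le\alpha$.

**(Hard Arrivals)** Given the curve, draw $V\in[1,\gamma]$ with
$$Q(p)\triangleq\Pr(V\ge p)=K^{1-i}\min\Big\{1,\frac{w_i}{K(p-\gamma_i)}\Big\},\qquad p\in(\gamma_i,\gamma_{i+1}].$$
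Then $\mathbb Ef^*(V)=1+\int_1^\gamma S(p)Q(p)\,dp=1+nah$.

Let $\bar k$ be the largest capacity among our curves. Fix a grid of mesh $1/\bar k$ starting at 1, and list $\bar k$ copies of each grid point in increasing order. This list does not depend on the curve. The arrival sequence is its prefix of values at most $V$. Since $\mathsf{OPT}\ge f^*(V)-1$,
$$\mathbb E[\mathsf{OPT}]\ge nah. \tag{6}$$

By Yao's principle, it suffices to bound a deterministic algorithm with lookahead $b$. Let $p_j$ be the value of the $j$-th item that it accepts from the full list, or $\infty$ if there is none. Given the curve, its expected surplus is $\sum_{j:p_j<\infty}(p_j-c_j)Q(p_j)$. Unit 1 contributes at most 2, and tail units contribute at most 0. Call a unit $j$ of block $i$ *early* if $j\le N_i/b$, and *late* otherwise.

**(Late Units)** By the definition of $Q$ and (4), for all $p$,
$$(p-\gamma_i)Q(p)\le\frac{K^{-i}w_i}{1-K/B}=\frac h{N_i(1-K/B)} .$$
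Block $i$ has at most $N_i/r+1$ late units. Together they contribute at most $h(1/r+1/B)/(1-K/B)$.

**(Early Units)** Condition on $N_1,\dots,N_{i-1}$, which fixes $\gamma_i$. An early unit $j$ has $\lceil bj\rceil\le N_i$, so the algorithm sees nothing beyond block $i$ before its $j$-th acceptance. Therefore $p_j=\gamma_i+\delta_j$, where the non-decreasing sequence $(\delta_j)$ can be read from a single run with the largest possible $N_i$. In particular, this sequence does not depend on $\ell_i,\dots,\ell_n$.

Put $\Delta=2(K-1)K^{i-1}$. Let $J$ be the largest index in this sequence with $J\delta_J\le\Delta$.

Suppose $N_i=N$ and an early unit $j$ contributes a positive amount. Then $Q(p_j)\le K^{1-i}$, and (4) gives $\delta_j\le\Delta/N$. Since $j\le N$, we get $j\delta_j\le\Delta$. So $J$ exists, $j\le J$, and $\delta_j\le\delta_J\le\Delta/J$. The early units of block $i$ thus contribute at most
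$$K^{1-i}\cdot\min\{N,J\}\cdot\frac\Delta{\max\{N,J\}}=2(K-1)\min\Big\{\frac NJ,\frac JN\Big\}.$$
The $L$ possible values of $N$ form a geometric progression with ratio at least 2. Over this progression, $\min\{N/J,J/N\}$ sums to at most 4. The expected contribution is therefore at most $8K/L$.

Summing over the blocks,
$$\mathbb E[\mathsf{ALG}]\le2+n\Big(h\,\frac{1/r+1/B}{1-K/B}+\frac{8K}L\Big).$$
Compare this with (6) and let $n,L,B\to\infty$. We obtain $R(\alpha,b)\ge ra$, and letting $a\uparrow\alpha$ finishes the proof. ∎

### 3.3 Proof of Theorem 2

For $\alpha>e$, we have $R(\alpha,1)\ge R(\alpha,b)=r\alpha$ for every $b>1$. Letting $b\downarrow1$ gives $R(\alpha,1)=\infty$.

Now let $\alpha_R(c)\le\alpha<e$. Choose $q\ge1$ with $E\triangleq(1+1/q)^q>\alpha$, and put $C=1+2^q(\alpha-1)E/(E-\alpha)$. We first show that
$$f^*\Big(\frac{u+v_{\max}}2\Big)\le Cf^*(u)\qquad\text{for all }u\in[v_{\min},v_{\max}]. \tag{7}$$

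For $u<v_{\max}$, draw $V\in[u,v_{\max}]$ with
$$Q(p)\triangleq\Pr(V\ge p)=\Big(\frac{v_{\max}-p}{v_{\max}-u}\Big)^q .$$
Let $\psi(p)=p-(v_{\max}-p)/q$ be its virtual value [11], and let $y$ be an $\alpha$-feasible schedule. Since $\mathbb E\int_u^Vy=\mathbb E[y(V)(v_{\max}-V)/q]$, Eq. (1) gives
$$\frac{\mathbb Ef^*(V)}\alpha\le\mathbb E\big[\psi(V)y(V)-f(y(V))\big]\le\mathbb Ef^*(\psi(V)).$$
For $p\ge u$, we have $\Pr(\psi(V)\ge p)=Q(p)/E$. With $I=\int_u^{v_{\max}}SQ$, it follows that
$$f^*(u)+I\le\alpha\big(f^*(u)+I/E\big).$$
Hence $I\le f^*(u)(\alpha-1)E/(E-\alpha)$. Since $Q\ge2^{-q}$ on the first half of $[u,v_{\max}]$, this proves (7).

Suppose the policy ends with $j-1$ acceptances. If $c_j\le v_{\min}$, it accepted every item and is optimal. Otherwise let $u=\min\{c_j,v_{\max}\}$ and $\bar u=(u+v_{\max})/2$. All thresholds met so far are at most $\bar u$, and every item above $\bar u$ was accepted. Thus
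$$\mathsf{ALG}\ge W+\sum_t(v_t-\bar u)^+,\qquad W\triangleq f^*(v_{\min})+\frac12\sum_{i<j,\ c_i>v_{\min}}(v_{\max}-c_i).$$
By (7) at $v_{\min}$ and convexity, $S(v_{\min})(v_{\max}-v_{\min})\le2(C-1)f^*(v_{\min})$. Therefore
$$f^*(u)\le\sum_{i<j}(v_{\max}-c_i)\le2CW .$$
Applying (7) again gives $f^*(\bar u)\le2C^2W$. Since $\mathsf{OPT}\le f^*(\bar u)+\sum_t(v_t-\bar u)^+$, the CR is at most $2C^2$. ∎

### 3.4 Proof of Theorem 3

**(Upper Bound)** We keep a $1/r$ share of the units and make each do the work of $r$ steps of the recursion in [1].

Let $\phi(F)$ be the largest $v\ge v_{\min}$ with $f^*(v)\le F$, or $v_{\min}$ if there is none. This function is non-decreasing, has Lipschitz constant $1/S(v_{\min})\le1$, and is concave on $[f^*(v_{\min}),\infty)$.

Take an integer-valued $\alpha$-feasible schedule $y$, and let $N=y(v_{\max})$. Define $F_0=0$ and
$$m_j=\phi(F_{j-1})-c_j,\qquad F_j=F_{j-1}+\alpha m_j\qquad(j\le N).$$
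For $j>N$, put $m_j=0$ and $F_j=F_N$. Feasibility and (2) give $\lambda(j)\le\phi\big(\alpha\sum_{i<j}(\lambda(i)-c_i)\big)$ for $j\le N$. By induction, $m_j\ge\lambda(j)-c_j\ge0$ for these $j$, and so $F_N\ge f^*(v_{\max})$. With $a=1+\alpha$, the Lipschitz bound gives
$$m_{j+1}\le\big(1+\alpha/S(v_{\min})\big)m_j\le a\,m_j. \tag{8}$$
Interpolate by $F(j-1+s)=F_{j-1}+(a^s-1)m_j$ for $s\in[0,1]$. By (8),
$$F(j+s)-F_j\le(a^s-1)m_{j+1}\qquad\text{for all integers } j\ge0\text{ and all } s\ge0. \tag{9}$$

Let $\tau=r(i-1)<N$ for an integer $i\ge1$. Put $j=\lfloor\tau\rfloor+1$ and $m=\phi(F(\tau))-c_j\ge m_j$. We claim that
$$F(\tau+r)-F(\tau)\le8a^rm. \tag{10}$$
For $i=1$, this follows from (9). For $i\ge2$, we have $j\ge2$, and there are two cases.

- Suppose $F_1<f^*(v_{\min})$. Then $\alpha(v_{\min}-c_1)<S(v_{\min})(v_{\min}-c_1)$, so (8) gives $m_{l+1}\le2m_l$ for all $l$. The left side of (10) is at most $\alpha2^{\lceil r\rceil+1}m\le8a^rm$.
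- Otherwise, $g(\xi)=\phi(F_{j-1}+\xi m_j)-c_j$ is concave on $\xi\ge0$, with slope at most $m_j=g(0)$. Hence $g(\xi)/(1+\xi)$ is non-increasing. With $s=\tau-j+1$, we get $m_{j+1}\le g(\alpha)\le a^{1-s}g(a^s-1)=a^{1-s}m$. By (9), the left side of (10) is at most $\alpha m_j+a^{s+r-1}m_{j+1}\le2a^rm$.

Now *mark* the units $\lfloor r(i-1)\rfloor+1$ for $i\ge1$. Price the $i$-th marked unit at $\phi(F(r(i-1)))$ if $r(i-1)<N$, and at $\infty$ otherwise. Price each unmarked unit $j$ at $\max\{v_{\min},c_j\}$.

Among the first $n$ units, exactly $n-\lceil n/r\rceil=\lfloor n/b\rfloor$ are unmarked. So the resulting integer-valued schedule is $b$-eager.

Suppose exactly $i$ marked units have price at most $v$. By (3) and (10), the surplus at $v$ is at least $F(ri)/(8a^r)$. If $ri<N$, then $v<\phi(F(ri))$, and otherwise $F(ri)=F_N$. In both cases $F(ri)\ge f^*(v)$. The schedule is thus $8a^r$-feasible, and Lemma 3 applies.

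**(Lower Bound)** Let $M=\lceil\ln\alpha\rceil$, $v_{\min}=1$ and $v_{\max}=(\alpha/M)^M$. Consider zero costs with a capacity $k$ divisible by $M$. Pricing the $i$-th group of $k/M$ units at $(\alpha/M)^{i-1}$ gives an integer-valued $\alpha$-feasible schedule. Hence all these curves have $\alpha_D\le\alpha$.

Let a deterministic algorithm with lookahead $b$ be $\beta$-competitive on all of them. Given capacity $k\ge\beta M$ and $k$ items of value 1, it accepts at least $M$ items. Given capacity $M$ and the same items, it behaves identically until it has accepted $\lfloor M/b\rfloor$. It is then left with $\ell\le M/r+1$ units, and its surplus $W$ satisfies $M/\beta\le W\le M$.

While $\beta W<Mv_{\max}$, offer items of value $\min\{v_{\max},2\beta W/M\}$ until one is accepted. This must happen within $M$ offers, or the CR would exceed $\beta$. Each acceptance multiplies $W$ by at most $1+2\beta/M$. Therefore $\beta(1+2\beta/M)^\ell\ge v_{\max}$.

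Put $\mu=\max\{1,\beta/M\}$. Since $M\le2^M$, we get $(3\mu)^{M/r+2}\ge(\alpha/2M)^M$. For large $\alpha$, it follows that
$$3\mu\ge(\alpha/2M)^{r-2r^2/M}\ge e^{-2r^2}(\alpha/2M)^r>3 .$$
Thus $\beta=M\mu\ge\frac13e^{-2r^2}M(\alpha/2M)^r$, as required. ∎

### 3.5 Proof of Theorem 4

We prove the bound $140\,r\alpha_R$ for $b\le2$. For larger $b$, use the policy for $b=2$.

Let $\rho=b^{1/4}$. Let $\bar c(z)$ be the point of $[v_{\min},v_{\max}]$ nearest to $c_{\lceil z\rceil}$, and put $\pi(z)=f^*(\bar c(z))$. Price each $z\in(0,k]$ by one of two rules, each with probability $1/2$:

1. Set $P(z)=\bar c(\rho z)$.
2. Draw $P(z)$ so that $\ln f^*(P(z))$ is uniform on $[\ln\pi(z),\ln\pi(\rho^2z)]$.

Let $y$ be the resulting schedule. Since $P(z)\le\bar c(\rho^2z)$, we have $y\ge S/\rho^2$. For its $j$-th acceptance, $\mathsf{TP}_y$ therefore accepts whenever $S(v)\ge\rho^2j$. Otherwise $y(v)$ is determined by the costs up to index $\lceil\rho^4j\rceil$. So the policy has lookahead $b$.

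We next show that
$$\ln\big(\pi(\rho^2z)/\pi(z)\big)\le(1+\rho^2)\alpha_R\le2.5\,\alpha_R. \tag{11}$$
Let $u=\bar c(z)$, and take any $w$ with $u<w<\bar c(\rho^2z)$. If there is none, (11) is trivial. On $[u,w]$ we have $z\le S\le\rho^2z$. Draw $V\in[u,w]$ with $\Pr(V\ge p)=f^*(u)/f^*(p)$. Then
$$\mathbb Ef^*(V)=f^*(u)\big(1+\ln(f^*(w)/f^*(u))\big).$$
Let $x$ be an $\alpha_R$-feasible schedule, with inverse $\lambda$. By (2), and since $p-u\le f^*(p)/z$ for $p\ge u$,
$$\mathbb EW_x(V)\le f^*(u)+\int_0^{x(w)}(\lambda(\zeta)-u)^+\Pr(V\ge\lambda(\zeta))\,d\zeta\le(1+\rho^2)f^*(u).$$
Feasibility and the limit $w\uparrow\bar c(\rho^2z)$ give (11).

Now fix $v$, and put $F=f^*(v)$ and $Z=S(v)/\rho$. There are two cases.

- Suppose $\pi(Z)\ge F/4$, and let $u=\bar c(Z)$. Rule 1 prices every $z\le Z$ at most $v$. Its total margin on these units is
$$\frac1\rho\int_0^{\rho Z}\bar c(z)\,dz-f(Z)\ge\Big(1-\frac1\rho\Big)\big(uZ-f(Z)\big).$$
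Since $Z\le S(u)\le\rho Z$, concavity gives $uZ-f(Z)\ge\pi(Z)/\rho$. By (3), $W_y(v)\ge(1-1/\rho)F/(8\rho)$.
- Suppose $\pi(Z)<F/4$. Every $z\in(Z/\rho,Z]$ has $\pi(z)<F/4$ and $\pi(\rho^2z)\ge F$. By (11), rule 2 gives $f^*(P(z))\in[F/2,F]$ with probability at least $\ln2/(2.5\alpha_R)$. In that event $P(z)\le v$, and the margin is at least $F/(4S(v))$. By (3), $W_y(v)\ge(1-1/\rho)F\ln2/(20\rho\,\alpha_R)$.

Finally, $\rho\le2^{1/4}$ and $1-1/\rho\ge1/(4r)$. In both cases $W_y(v)\ge F/(140\,r\alpha_R)$, and Lemma 1 applies. ∎

## 4. CONCLUSIONS AND FUTURE WORK

We determined how the guarantees of OSCC depend on the visible part of the cost curve. Lookahead $b$ multiplies a randomized guarantee $\alpha>e$ by exactly $b/(b-1)$. Up to logarithmic factors, and in the worst case over value ranges, it raises a deterministic guarantee to that same power. Below $e$, the next marginal cost suffices for a bounded ratio.

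We have not determined $R(\alpha,b)$ exactly for $\alpha\le e$, or whether $R(e,1)$ is finite. The logarithmic gap in Theorem 3 and the best constant in Theorem 4 also remain open.

## 5. REFERENCES

[1] X. Tan, S. Yu, and R. Boutaba, "Online selection with convex costs," *ACM SIGMETRICS MAMA Workshop*, 2022.

[2] X. Tan, S. Yu, R. Boutaba, and A. Leon-Garcia, "Threshold policies with tight guarantees for online selection with convex costs," arXiv:2310.06166.

[3] H. Nekouyan Jazi, B. Sun, R. Boutaba, and X. Tan, "Posted price mechanisms for online allocation with diseconomies of scale," arXiv:2502.02543.

[4] A. Blum, A. Gupta, Y. Mansour, and A. Sharma, "Welfare and profit maximization with production costs," arXiv:1110.4992.

[5] Z. Huang and A. Kim, "Welfare maximization with production costs: A primal dual approach," arXiv:1411.4384.

[6] H. Sang, B. Sun, and X. Tan, "Beyond a single optimal design: A dynamical systems characterization of online allocation with convex costs," arXiv:2609.22651.

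[7] M. Babaioff, L. Blumrosen, and A. Roth, "Auctions with online supply," *Games and Economic Behavior*, vol. 90, pp. 227–246, 2015.

[8] Y. Disser, M. Klimm, N. Megow, and S. Stiller, "Packing a knapsack of unknown capacity," *SIAM J. Discrete Math.*, vol. 31, no. 3, pp. 1477–1497, 2017.

[9] B. Sun, H. Nekouyan Jazi, X. Tan, and R. Boutaba, "Static pricing for online selection problem and its variants," arXiv:2410.07378.

[10] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, no. 3, pp. 333–354, 1949.

[11] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, pp. 58–73, 1981.
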